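# Stable landmarks and balanced Christoffel functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of landmarks is *stable* if every function of a model that is small on the landmarks is small on the whole data set, outlying points included. For a general model, the best guarantees from leverage scores and determinants lose a factor equal to the square root of its dimension. We show that this loss disappears when the model grows slowly under multiplication.

For polynomials of any degree, every compact subset of $\mathbb R^d$ or $\mathbb C^d$ contains a stable set whose size is at most $1+\varepsilon$ times the dimension of the space, with a constant depending only on $d$ and $\varepsilon$. In particular, optimal polynomial meshes exist on all compact sets. For the Gaussian kernel in fixed dimension, a deterministic adaptive algorithm reaches any prescribed Nyström accuracy with stability constant $1+\varepsilon$. On every data set and for every bandwidth, its number of landmarks is within a constant factor of the optimal rank. We also prove $L^p$ sampling inequalities of optimal size for every compactly supported measure. The main tool is a regularized Christoffel function whose weights are chosen together with the landmarks.

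## 1 Introduction

The Nyström method replaces a data set $\mathcal X\subset\mathbb R^d$ by a small subset $\mathcal C$ of landmarks. Fanuel, Schreurs and Suykens (2019) select landmarks by minimizing regularized Christoffel functions, and relate this rule to ridge leverage scores and determinantal point processes (DPPs). One of their motivations is accuracy in the tail of the data, about which averaged errors say little. A guarantee that covers the entire tail is an inequality
$$\max_{x\in\mathcal X}|f(x)|\le\Lambda\max_{x\in\mathcal C}|f(x)|\tag{1}$$
for all functions $f$ of the model, with a regularization term if the model is infinite-dimensional. An error at the landmarks is then amplified at most $\Lambda$ times at any data point.

A model of dimension $N$ needs at least $N$ landmarks. We ask whether $O(N)$ landmarks and a bounded $\Lambda$ can be obtained together, with no assumption on the data. We prove that they can, for polynomial and Gaussian kernels in any fixed dimension.

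**Leverage scores and determinants.** In an arbitrary $N$-dimensional space, $N$ points maximizing the evaluation determinant give $\Lambda\le N$. These are the Fekete points, the modes of the associated projection DPP. With $2N$ points one can reach $\Lambda=O(\sqrt N)$ (Krieg et al., 2024), while a bounded $\Lambda$ can require exponentially many points (Kashin, Konyagin and Temlyakov, 2023). For kernels, the analysis of deterministic selection by Fanuel et al. rests on DeVore, Petrova and Wojtaszczyk (2013). That result turns accuracy $\gamma$ at rank $r$ into accuracy $\sqrt{2\gamma}$ with $2r$ landmarks, and does not bound $\Lambda$.

**Polynomial meshes.** For polynomials of degree at most $\ell$, sets satisfying (1) with $\Lambda$ independent of $\ell$ were studied by Calvi and Levenberg (2008). They are called *optimal meshes* when they have $O(\ell^d)$ points. Kroó (2011) constructed optimal meshes for several classes of domains and conjectured that every convex body has them. Dai and Prymak (2024) proved this conjecture, and Pinasco and Venuti (2026) treat further classes of sets. For an arbitrary compact set, the best earlier bound known to us is $O((\ell\log\ell)^d)$ (Bloom et al., 2012). We remove the logarithm for all compact sets, and bring the size within a factor $1+\varepsilon$ of the trivial lower bound.

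**Roadmap**

1. Section 2 relates stability to Nyström approximation and defines the *expansion* of a function space.
2. Section 3 introduces balanced Christoffel functions. Theorem 1 replaces the dimension by the expansion in the square-root bound. Theorem 2 deduces optimal meshes on every compact set.
3. Section 4 gives a deterministic adaptive algorithm. For the Gaussian kernel, Theorem 3 shows that its number of landmarks is optimal up to a constant on each data set.
4. Section 5 treats $L^p$ norms and interpolation. The proofs are in the appendices.

**Notations.** Calligraphic letters denote sets, except for a reproducing kernel Hilbert space (RKHS) $\mathcal H$. We write $\|f\|_{\mathcal Z}=\sup_{\mathcal Z}|f|$, with $\|f\|_\emptyset=0$, and $a\vee b=\max\{a,b\}$. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

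The polynomials of degree at most $\ell$ in $d$ variables form the space $\Pi_\ell$, and $h_{\mathcal Z}(\ell)=\dim\Pi_\ell|_{\mathcal Z}\le\binom{\ell+d}{d}$. For function spaces $V$ and $W$, the span of all products is $VW$, and $V^n$ is the $n$-fold product. Scalars may be real or complex in Theorems 1 and 2, and are real in Sections 4 and 5.

## 2 Kernel matrix approximation and stable landmarks

### 2.1 Nyström approximation

Let $\mathcal X$ be finite. Let $k$ be a strictly positive definite kernel with RKHS $\mathcal H$ and kernel matrix $K$, and put $k_x=k(x,\cdot)$. The Nyström approximation is $L_{\mathcal C}=K_{\mathcal C}K_{\mathcal C\mathcal C}^{-1}K_{\mathcal C}^\top$. We compare it with the following benchmark.

**Definition 1 (Optimal rank).** For $\gamma>0$, let $r_\gamma(\mathcal X,k)$ be the smallest dimension of a subspace $S\subset\mathcal H$ such that $\operatorname{dist}(k_x,S)\le\gamma$ for all $x\in\mathcal X$.

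Equivalently, $r_\gamma(\mathcal X,k)$ is the smallest rank of a matrix $0\preceq L\preceq K$ with $\|K-L\|_\infty\le\gamma^2$. The matrix $L$ need not come from landmarks.

**Definition 2 (Stable landmarks).** A set $\mathcal C\subset\mathcal X$ is $(\Lambda,\gamma)$-*stable* if
$$\|f\|_{\mathcal X}\le\Lambda\|f\|_{\mathcal C}\vee\gamma\|f\|_{\mathcal H}\qquad\text{for all }f\in\mathcal H.$$

Stability has three consequences.

- Taking $f$ to vanish on $\mathcal C$ gives $\|K-L_{\mathcal C}\|_\infty\le\gamma^2$. In particular, $|\mathcal C|\ge r_\gamma(\mathcal X,k)$.
- Each $k_x$, $x\in\mathcal X$, is within distance $\gamma$ of a combination $\sum_{z\in\mathcal C}c_z(x)k_z$ with $\sum_z|c_z(x)|\le\Lambda$. Indeed, the vectors with this property form a closed convex set whose support function is $\Lambda\|f\|_{\mathcal C}+\gamma\|f\|_{\mathcal H}\ge f(x)$.
- For arbitrary labels $y:\mathcal X\to\mathbb R$, the predictor $\hat y(x)=\sum_{z\in\mathcal C}c_z(x)y(z)$ reads only the labels of the landmarks and satisfies
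$$\|\hat y-y\|_{\mathcal X}\le\inf_{f\in\mathcal H}\big\{(1+\Lambda)\|y-f\|_{\mathcal X}+\gamma\|f\|_{\mathcal H}\big\}.$$

### 2.2 Products of function spaces

**Definition 3 (Expansion).** Let $V\ne\{0\}$ and $W$ be finite-dimensional spaces of continuous functions on a compact metric space $\mathcal X$. Assume that the elements of $W$ have no common zero. The expansion of $V$ relative to $W$ is
$$\rho(V,W)=\max_{\emptyset\ne\mathcal Z\subset\mathcal X}\frac{\dim (VW)|_{\mathcal Z}}{\dim W|_{\mathcal Z}}.$$

If $W$ consists of the constants, then $\rho(V,W)=\dim V$. For polynomials, a larger $W$ does much better. This follows from a classical bound on Hilbert functions going back to Macaulay; see Nie and Wang (2015).

**Lemma 1.** For every nonempty $\mathcal Z\subset\mathbb C^d$ and all integers $\ell,s\ge0$,
$$h_{\mathcal Z}(\ell+s)\le\Big(1+\frac{s}{\ell+1}\Big)^dh_{\mathcal Z}(\ell).$$
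Consequently, $\rho(\Pi_\ell,\Pi_s)\le(1+\ell/(s+1))^d$ on every compact set, and $h_{\mathcal Z}(n\ell)\le n^dh_{\mathcal Z}(\ell)$ for integers $n\ge1$.

## 3 Balanced Christoffel functions and determinants

### 3.1 Prescribing the leverage scores

Let $\mathcal X$ be finite, and let $w(x)\neq0$ be the vector of values at $x$ of a basis of $W$. For a matrix $Q\succ0$, define
$$a_Q(x)=w(x)^*Qw(x),\qquad \tilde w(x)=\frac{Q^{1/2}w(x)}{\sqrt{a_Q(x)}},\qquad\kappa(x,y)=\tilde w(x)^*\tilde w(y).$$
Then $\kappa(x,x)=1$, $|\kappa|\le1$, and $\kappa(x,\cdot)\in a_Q^{-1/2}W$. For $\rho>0$, consider the polytope
$$\mathcal P_\rho=\Big\{t\in[0,\infty)^{\mathcal X}:\ \sum_{x\in\mathcal Z}t_x\le\rho\dim W|_{\mathcal Z}\ \text{ for all }\mathcal Z\subset\mathcal X\Big\}.$$

**Proposition 1 (Balancing).** Let $\rho'>\rho$. There is a continuous map $t\mapsto Q(t)\succ0$ on $\mathcal P_\rho$ such that, for $Q=Q(t)$,
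$$\sum_{y}t_y\,\tilde w(y)\tilde w(y)^*+Q=\rho'\,\mathbb I.\tag{2}$$
In particular, $\sum_yt_y|\kappa(x,y)|^2\le\rho'$ for every $x\in\mathcal X$.

This is a regularized form of the scaling studied by Tyler (1987), Barthe (1998) and Forster (2002). It has a direct meaning for the weighted regularized Christoffel function of Pauwels, Bach and Vert (2018),
$$C_\eta(x)=\min\Big\{\sum_y\eta_y|g(y)|^2+\|g\|^2:\ g\in W,\ g(x)=1\Big\},$$
where $\|g\|$ is the Euclidean norm of the coefficients. For $\eta=t/a_Q$, equation (2) gives $C_\eta=\rho'/a_Q$. The ridge leverage scores $\eta_x/C_\eta(x)$ therefore take the prescribed values $t_x/\rho'$. We call such a Christoffel function *balanced*.

### 3.2 Landmarks from a balanced determinant

Let $u(x)$ be the vector of values of a basis of $VW$. We choose the landmarks and the Christoffel function together, by maximizing
$$\log\det\Big(\sum_{j=1}^m\frac{u(x_j)u(x_j)^*}{a_Q(x_j)}\Big)+\rho'\log\det Q-\operatorname{Tr}Q\tag{3}$$
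over $x_1,\dots,x_m\in\mathcal X$ and $Q\succ0$. Optimality in the points makes them diverse. Optimality in $Q$ bounds a weighted sum of $|\kappa(x,\cdot)|^2$ over the landmarks, for every $x$. Compact sets are then handled by a limit.

**Theorem 1 (Main result).** Let $\mathcal X,V,W$ be as in Definition 3, and let $D=\dim VW$. For every integer $m\ge D$, there is a set $\mathcal C\subset\mathcal X$ of at most $m$ points such that
$$\|f\|_{\mathcal X}\le\sqrt{\rho(V,W)\,\frac{m+1}{m+1-D}}\ \|f\|_{\mathcal C}\qquad\text{for all }f\in V.$$

Together with Lemma 1, this solves the existence problem for optimal meshes.

**Theorem 2 (Optimal meshes on every compact set).** Let $\mathcal X\subset\mathbb C^d$ be nonempty and compact. Let $\ell\ge0$, $0<\varepsilon\le1$ and $h=h_{\mathcal X}(\ell)$. There are sets $\mathcal C\subset\mathcal X$ satisfying (1) for all $f\in\Pi_\ell$, with either of the following pairs of bounds.

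(a) $|\mathcal C|\le(1+\varepsilon)h$ and $\Lambda=2\varepsilon^{-1/2}(4d/\varepsilon)^{d/2}$.

(b) $|\mathcal C|\le2(6d/\varepsilon)^dh$ and $\Lambda=1+\varepsilon$. If $\mathcal X\subset\mathbb R^d$, then $|\mathcal C|\le2(6d/\sqrt\varepsilon)^dh$ suffices.

The size is measured by the dimension on $\mathcal X$ itself. It therefore decreases automatically when the data lie on an algebraic variety.

**Remark 1 (Sharpness).**

- The factor $1+\varepsilon$ in (a) cannot be replaced by $1$. By Faber's theorem, any $\ell+1$ points of an interval have $\Lambda\ge c\log\ell$.
- The exponent of $\varepsilon$ in the real case of (b) is optimal. On $[0,1]^d$, the polynomials $1-\|x-x_0\|_2^2/d$ force $\mathcal C$ to be a $\sqrt{d\varepsilon}$-net.
- The square root in Theorem 1 is optimal. Take the linear functions on the unit sphere of $\mathbb R^D$, with $W$ the constants, so that $\rho=D$. For any $2D$ unit vectors $x_j$, the set $\{v:\max_j|v^\top x_j|\le1\}$ has volume at least $2^{D/2}$, by the cube-slicing theorem of Vaaler (1979). It thus contains a vector of length at least $c\sqrt D$.

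**Discussion.** Multiplying an interpolation formula by a peaked function is a classical device. Marzo and Ortega-Cerdà (2010) use it for Fekete points on the sphere, where peaked polynomials and the separation of the points are both available. Bos and Vianello (2019) construct meshes from quadrature and estimates on Christoffel functions, and Dai and Prymak (2024) build peaked polynomials from convex geometry. The exchange inequality in our proof is standard in optimal design (Madan et al., 2019). The new step is the joint optimization (3). It produces peaked functions adapted to the landmarks, so no geometric information about $\mathcal X$ is needed.

## 4 Deterministic adaptive selection of stable landmarks

We do not claim that (3) can be maximized efficiently. For a finite data set, a greedy rule achieves the same order of size. Given $\Lambda>1$ and $\gamma\ge0$, define the *uniform Christoffel function*
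$$C^\infty_{\mathcal C}(x)=\inf\big\{\Lambda\|f\|_{\mathcal C}\vee\gamma\|f\|_{\mathcal H}:\ f\in\mathcal H,\ f(x)=1\big\}.$$
We allow $\gamma=0$ when $\mathcal H=V$ is a finite-dimensional space of functions on $\mathcal X$. The conditioned Christoffel function of Fanuel et al. (2019) requires $f$ to vanish on $\mathcal C$. Here we penalize its largest value on $\mathcal C$ instead.

> **Algorithm 1.**
>
> **input:** a finite set $\mathcal X$, the space $\mathcal H$, and parameters $\Lambda>1$, $\gamma\ge0$.
>
> **initialization:** $\mathcal C=\emptyset$.
>
> **while** $\min_{x\in\mathcal X}C^\infty_{\mathcal C}(x)<1$: among the pairs $(x,f)$ with $f(x)=\|f\|_{\mathcal X}=1$, choose one minimizing $\Lambda\|f\|_{\mathcal C}\vee\gamma\|f\|_{\mathcal H}$, and add $x$ to $\mathcal C$.
>
> **return** $\mathcal C$.

If $f(x)=1$, dividing $f$ by its value at a point of maximal modulus does not increase the objective. Hence each selected point minimizes $C^\infty_{\mathcal C}$. An iteration solves $|\mathcal X|$ finite-dimensional convex programs, which are linear programs when $\gamma=0$. The output is $(\Lambda,\gamma)$-stable by construction, so only its size needs to be bounded.

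**Proposition 2 (Finite-dimensional models).** Let $\mathcal H=V$ and $\gamma=0$. Suppose that $\Lambda^n\ge4\rho(V^n,W)$ for some integer $n\ge1$ and some $W$. Then Algorithm 1 returns fewer than $2\dim(V^nW)$ landmarks. For $V=\Pi_\ell$, it returns fewer than $2(2n)^dh_{\mathcal X}(\ell)$ landmarks, where $n=\lceil(d+2)/\log_2\Lambda\rceil$.

Now let $k(x,y)=e^{-\|x-y\|_2^2/(2\sigma^2)}$. Products of $n$ functions of $\mathcal H$ belong to the RKHS of $k^n$, which is Gaussian with bandwidth $\sigma/\sqrt n$. The next result takes the place of Lemma 1.

**Lemma 2 (Growth of the optimal rank).** For all positive integers $d,n,R$, there are an integer $b$ and a number $\gamma_1>0$ such that
$$r_{\gamma^R}(\mathcal X,k^n)\le b\,r_\gamma(\mathcal X,k)$$
for every finite $\mathcal X\subset\mathbb R^d$, every $\sigma>0$ and every $0<\gamma\le\gamma_1$.

**Theorem 3 (Gaussian kernel).** For every $d$ and $\Lambda>1$, there is a constant $A(d,\Lambda)$ with the following property. For every finite $\mathcal X\subset\mathbb R^d$, every $\sigma>0$ and every $0<\gamma\le1/2$, Algorithm 1 returns a $(\Lambda,\gamma)$-stable set with
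$$r_\gamma(\mathcal X,k)\le|\mathcal C|\le A(d,\Lambda)\,r_\gamma(\mathcal X,k).$$

**Discussion.** The comparison is with the best rank for the given data set at the *same* accuracy. The constant does not depend on the number of points, their diameter, the bandwidth or the accuracy. Thus, up to a constant factor in size, Nyström approximation matches every approximation $0\preceq L\preceq K$ in the max norm. It does so even with coefficients of $\ell^1$-norm at most $1+\varepsilon$.

## 5 Weighted sampling and interpolation

Inequalities comparing $L^p$ norms of polynomials with weighted sums are known as Marcinkiewicz–Zygmund inequalities. For even integers $p$, they follow from exact quadrature. For other $p$, the results of optimal or nearly optimal size known to us require structure, such as doubling weights (Mastroianni and Totik, 2000) or Lebesgue measure on an interval (Meyer et al., 2023). Combining Proposition 1 with a change of density in the style of Lewis (1978) removes these assumptions.

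**Theorem 4 (Arbitrary measures).** Let $\mu$ be a finite positive measure with nonempty compact support $\mathcal X\subset\mathbb R^d$. Let $\ell\ge0$, $h=h_{\mathcal X}(\ell)$ and $0<\varepsilon\le1$.

(a) For $1\le p<\infty$, there are at most $\lceil(1+\varepsilon)h\rceil$ points $x_j\in\mathcal X$ and weights $\lambda_j>0$ such that, for all $f\in\Pi_\ell$,
$$\|f\|_{L^p(\mu)}\le\Big(\sum_j\lambda_j|f(x_j)|^p\Big)^{1/p}\le\frac{2700}{\varepsilon^2}\Big(\frac{4d}\varepsilon\Big)^d\|f\|_{L^p(\mu)}.$$

(b) For $0<p<\infty$, there are at most $A(d,p,\varepsilon)\,h$ points $x_j\in\mathcal X$ and weights $\lambda_j>0$ such that, for all $f\in\Pi_\ell$,
$$\Big|\sum_j\lambda_j|f(x_j)|^p-\int|f|^p\,d\mu\Big|\le\varepsilon\int|f|^p\,d\mu.$$

Slightly below the dimension, arbitrary values can be interpolated stably.

**Theorem 5 (Interpolation).** Let $\mathcal X\subset\mathbb R^d$ be nonempty and compact, $\ell\ge0$ and $0<\varepsilon\le1$. There are at least $\lfloor(1-\varepsilon)h_{\mathcal X}(\ell)\rfloor$ points $x_j\in\mathcal X$ and polynomials $q_j\in\Pi_\ell$ such that $q_j(x_i)=\delta_{ij}$ and
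$$\max_{x\in\mathcal X}\sum_j|q_j(x)|\le\frac{42}\varepsilon\Big(\frac{4d}\varepsilon\Big)^{d/2}.$$

On an interval, this phenomenon goes back to Bernstein and Erdős; see Erdős, Kroó and Szabados (1989). Theorems 2(a) and 5 show that, on every compact subset of $\mathbb R^d$, the dimension is the exact threshold for both stable sampling and stable interpolation in the uniform norm.

## 6 Conclusion

Choosing the weights of a Christoffel function together with the landmarks gives stability bounds governed by the growth of the model under multiplication. This yields optimal meshes on all compact sets, $L^p$ sampling of optimal size for all compactly supported measures, and stable Gaussian Nyström approximations of optimal order on every data set. Our constants grow at least exponentially with $d$, and the one in Theorem 3 is very large. We make no claim about practical performance.

## Appendix A. Useful results

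We use the following published results.

**(F1)** (Edmonds, 1970.) For a finite family of vectors, the polytope $\{t\ge0:\sum_{x\in\mathcal Z}t_x\le\operatorname{rank}\mathcal Z\text{ for all }\mathcal Z\}$ is the convex hull of the indicator vectors of the linearly independent subfamilies.

**(F2)** (DeVore et al., 2013, Corollary 3.3.) Suppose that a finite subset of the unit ball of a Hilbert space lies within distance $\gamma$ of a subspace of dimension $r\ge1$. Then it lies within distance $\sqrt{2\gamma}$ of the span of at most $2r$ of its elements.

**(F3)** (Ohsawa and Takegoshi, 1987.) There is a constant $A_d$ such that, for every plurisubharmonic $\psi$ on $\mathbb C^d$ with $\psi(0)>-\infty$, some entire function $G$ satisfies
$$G(0)=1,\qquad\int_{\mathbb C^d}|G|^2e^{-\psi-\|z\|_2^2/2}\le A_d\,e^{-\psi(0)}.$$
Their theorem extends functions from the hyperplane $\{z_j=0\}$ of $\mathbb C^j$, with an absolute constant and the additional weight $(1+|z_j|^2)^{-2}$. The form above follows by applying it for $j=1,\dots,d$, since $e^{-t/2}\le c(1+t)^{-2}$ for $t\ge0$.

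**(F4)** (Boutsidis, Drineas and Magdon-Ismail, 2014, dual set spectral sparsification.) Let real vectors satisfy $\sum_{i=1}^Mv_iv_i^\top=\mathbb I_D$ and $\sum_{i=1}^Mz_iz_i^\top=\mathbb I_E$, and let $D<m\le M$. There are $s_i\ge0$, at most $m$ of them nonzero, such that
$$\sum_is_iv_iv_i^\top\succeq\big(1-\sqrt{D/m}\big)^2\mathbb I,\qquad\sum_is_iz_iz_i^\top\preceq\big(1+\sqrt{E/m}\big)^2\mathbb I.$$

**(F5)** (Spielman and Srivastava, 2012.) If $B\in\mathbb R^{D\times M}$ satisfies $BB^\top=\mathbb I$ and $0<\theta<1$, then some $\lfloor\theta^2D\rfloor$ columns of $B$ form a matrix whose smallest singular value is at least $(1-\theta)\sqrt{D/M}$.

The next lemma isolates the determinant argument behind (F2).

**Lemma 3.** Let $T$ and $M$ be square matrices of order $2D$, with $|\det T|=1$ and $\operatorname{rank}M\le D$. Then $\|T\|_F\|T-M\|_F\ge D$.

*Proof.* The squares of the $D$ largest singular values of $T$ sum to at most $\|T\|_F^2$. By the Eckart–Young theorem, the squares of the other $D$ sum to at most $\|T-M\|_F^2$. The arithmetic–geometric mean inequality gives $1\le(\|T\|_F^2/D)^D(\|T-M\|_F^2/D)^D$. ∎

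**Lemma 4.** Let $r$ be a nondecreasing function from the nonempty subsets of a finite set $\mathcal Y$ to the positive integers. Let $B\ge2$ be an integer with $|\mathcal Y|\ge B\,r(\mathcal Y)$. Then some nonempty $\mathcal Z\subset\mathcal Y$ satisfies $|\mathcal Z|=B\,r(\mathcal Z)$, and $|\mathcal Z'|\le B\,r(\mathcal Z')$ for all nonempty $\mathcal Z'\subset\mathcal Z$.

*Proof.* Take a minimal nonempty $\mathcal Z$ with $|\mathcal Z|\ge B\,r(\mathcal Z)$. It has at least two points. Removing one gives $|\mathcal Z|-1<B\,r(\mathcal Z)$, by minimality and monotonicity. ∎

## Appendix B. Proofs of the results of Sections 2 and 3

### B.1 Proof of Lemma 1

Order the monomials by degree and then lexicographically. Let $\mathcal O\subset\mathbb N^d$ be the set of exponents of the monomials that are not, on $\mathcal Z$, linear combinations of smaller ones. Those of degree at most $\ell$ form a basis of $\Pi_\ell|_{\mathcal Z}$. Multiplying a relation by a variable shows that $\mathcal O$ is closed under decreasing a coordinate.

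Let $\mathcal O_\ell$ be the set of $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb N^{d+1}$ with sum $\ell$ and $(\alpha_1,\dots,\alpha_d)\in\mathcal O$. Then $|\mathcal O_\ell|=h_{\mathcal Z}(\ell)$. If $\beta\in\mathcal O_{\ell+1}$ and $\beta_i\ge1$, then $\beta-e_i\in\mathcal O_\ell$. Hence
$$(\ell+1)|\mathcal O_{\ell+1}|=\sum_{\beta\in\mathcal O_{\ell+1}}\sum_i\beta_i\le\sum_{\alpha\in\mathcal O_\ell}\sum_i(\alpha_i+1)=(\ell+d+1)|\mathcal O_\ell|.$$
Thus $h_{\mathcal Z}(\ell+1)/h_{\mathcal Z}(\ell)\le1+d/(\ell+1)\le((\ell+2)/(\ell+1))^d$, and the product of these bounds telescopes. ∎

### B.2 Proof of Proposition 1

Let $\lambda_i$ be the eigenvalues of $Q$. Suppose that the vectors $w(x)$, $x\in\mathcal I$, are independent, and let $M$ be the matrix with these columns. Hadamard's inequality and eigenvalue interlacing give
$$\prod_{x\in\mathcal I}a_Q(x)\ge\det(M^*QM)\ge\det(M^*M)\prod_i\min\{\lambda_i,1\}.$$
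There are finitely many such sets $\mathcal I$. By (F1) applied to $t/\rho$, there is a constant $c$, independent of $t\in\mathcal P_\rho$ and of $Q$, such that
$$
\begin{aligned}
\Psi_t(Q)&:=-\sum_xt_x\log a_Q(x)+\rho'\log\det Q-\operatorname{Tr}Q\\
&\le c+\sum_i\big(\rho'\log\lambda_i-\rho\log\min\{\lambda_i,1\}-\lambda_i\big).
\end{aligned}\tag{4}
$$
Each summand is bounded above, and tends to $-\infty$ as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $\Psi_t$ attains its maximum, in a compact set of positive definite matrices that is independent of $t$.

Any two positive definite matrices are joined by a curve $Q_s=Q^{1/2}e^{sH}Q^{1/2}$ with $H$ Hermitian. Along this curve, $\log a_{Q_s}(x)$ is convex, $\log\det Q_s$ is affine, and $\operatorname{Tr}Q_s$ is strictly convex if $H\ne0$. The maximizer $Q(t)$ is therefore unique, and by compactness it is continuous in $t$.

At the maximizer, the derivative at $s=0$ is
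$$-\sum_xt_x\tilde w(x)^*H\tilde w(x)+\rho'\operatorname{Tr}H-\operatorname{Tr}(QH).$$
It vanishes for every $H$, which is (2). ∎

### B.3 Proof of Theorem 1

Assume first that $\mathcal X$ is finite, and fix $\rho'>\rho=\rho(V,W)$. Write $\tilde u(x)=u(x)/\sqrt{a_Q(x)}$ and $G=\sum_j\tilde u(x_j)\tilde u(x_j)^*$. Repeated points are allowed.

**Existence of a maximizer.** By the Cauchy–Binet formula, $\det G$ is a sum of terms $c_{\mathcal I}\prod_{x\in\mathcal I}a_Q(x)^{-1}$. Here $c_{\mathcal I}\ge0$ does not depend on $Q$, and $\{u(x):x\in\mathcal I\}$ is a basis. The indicator of $\mathcal I$ lies in $\mathcal P_\rho$, because
$$|\mathcal I\cap\mathcal Z|\le\dim(VW)|_{\mathcal Z}\le\rho\dim W|_{\mathcal Z}.$$
Hence the objective (3) obeys the bound (4), with another constant. It is finite somewhere since $m\ge D$. It therefore attains its maximum, and we fix a maximizer.

**Optimality in $Q$.** Put $\tau(x)=\tilde u(x)^*G^{-1}\tilde u(x)$ and $\tau_j=\tau(x_j)$, so that $\sum_j\tau_j=D$. Along the curve $Q_s$, the derivative of $\log\det G$ at $s=0$ is $-\sum_j\tau_j\tilde w(x_j)^*H\tilde w(x_j)$. As in B.2, we obtain $\sum_j\tau_j\tilde w(x_j)\tilde w(x_j)^*+Q=\rho'\mathbb I$. Therefore
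$$\sum_j\tau_j|\kappa(x,x_j)|^2\le\rho'\qquad\text{for all }x\in\mathcal X.\tag{5}$$

**Optimality in the points.** Fix $x\in\mathcal X$. If $\tau(x)=0$, then $VW$ vanishes at $x$. So does $V$, and there is nothing to prove at this point.

Otherwise, put $b_j=\tilde u(x_j)^*G^{-1}\tilde u(x)$. Then
$$\tilde u(x)=\sum_jb_j\tilde u(x_j),\qquad\sum_j|b_j|^2=\tau(x).$$
Replacing $x_j$ by $x$ multiplies $\det G$ by
$$(1-\tau_j)(1+\tau(x))+|b_j|^2,$$
and this factor is at most $1$. Summing over $j$ gives $1+\tau(x)\le(m+1)/(m+1-D)$. Dropping $|b_j|^2$ gives $\tau_j\ge\tau(x)/(1+\tau(x))$. Consequently,
$$\sum_j\frac{|b_j|^2}{\tau_j}\le1+\tau(x)\le\frac{m+1}{m+1-D}.\tag{6}$$

**Reproduction.** Let $f\in V$. The function $y\mapsto f(y)\kappa(x,y)$ belongs to $a_Q^{-1/2}VW$, so it is a linear form in $\tilde u(y)$. Evaluating at $y=x$ gives
$$f(x)=\sum_jb_j\,\kappa(x,x_j)\,f(x_j).$$
By the Cauchy–Schwarz inequality, (5) and (6),
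$$\sum_j|b_j\kappa(x,x_j)|\le\Big(\rho'\,\frac{m+1}{m+1-D}\Big)^{1/2}.$$

**Passing to the limit.** For compact $\mathcal X$, take an increasing sequence of finite subsets with dense union, on each of which $VW$ has dimension $D$. Their expansions are at most $\rho$. Apply the above with $\rho'\downarrow\rho$, and extract a convergent subsequence of the resulting points of $\mathcal X^m$. The limit satisfies the stated inequality on the dense union, and hence on $\mathcal X$. ∎

### B.4 Proof of Theorem 2

(a) Let $s=\lfloor\varepsilon\ell/(3d)\rfloor$. Lemma 1 gives
$$\rho(\Pi_\ell,\Pi_s)\le(4d/\varepsilon)^d,\qquad h_{\mathcal X}(\ell+s)\le e^{\varepsilon/3}h\le(1+\varepsilon/2)h.\tag{7}$$
Apply Theorem 1 with $D=h_{\mathcal X}(\ell+s)$ and $m=\lfloor(1+\varepsilon)h\rfloor\ge D$. Since $m+1>(1+\varepsilon)h$, we have $(m+1)/(m+1-D)\le4/\varepsilon$.

(b) Apply Theorem 1 to $V=\Pi_{n\ell}$ and $W=\Pi_{dn\ell}$, with $m=2D-1$. By Lemma 1, $\rho\le e$ and $D\le(2dn)^dh$. So (1) holds on $\Pi_{n\ell}$ with constant $\sqrt{2e}<e$. Take $n=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and apply this inequality to $f^n$. We obtain (1) on $\Pi_\ell$ with constant $e^{1/n}\le1+\varepsilon$.

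If $\mathcal X\subset\mathbb R^d$, take $n=\lceil2/\sqrt\varepsilon\rceil\le3/\sqrt\varepsilon$ instead. Let $f$ be real with $\|f\|_{\mathcal C}\le1$, and let $T_n$ be the Chebyshev polynomial. Then $|T_n(f)|\le e$ on $\mathcal X$, whereas $|T_n(t)|\ge1+n^2\varepsilon\ge5$ for real $t$ with $|t|\ge1+\varepsilon$. Thus $\|f\|_{\mathcal X}\le1+\varepsilon$. For complex $f$, apply this to the real parts of $e^{i\theta}f$. ∎

## Appendix C. Proofs of the results of Section 4

The pairs $(x_i,f_i)$ selected by Algorithm 1 satisfy
$$f_i(x_i)=\|f_i\|_{\mathcal X}=1,\qquad|f_i(x_j)|<1/\Lambda\quad(j<i),\qquad\gamma\|f_i\|_{\mathcal H}<1.\tag{8}$$
In particular, the selected points are distinct. Every subsequence also satisfies (8).

### C.1 Proof of Proposition 2

Let $U=V^nW$ and $\rho=\rho(V^n,W)$, and suppose that $2\dim U$ points are selected. The space $U$ vanishes at none of them. Lemma 4 gives a subset $\mathcal Z$ of the selected points with $|\mathcal Z|=2D$, where $D=\dim U|_{\mathcal Z}$, such that
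$$|\mathcal Z'|/2\le\dim U|_{\mathcal Z'}\le\rho\dim W|_{\mathcal Z'}\qquad\text{for all }\mathcal Z'\subset\mathcal Z.$$
Apply Proposition 1 on $\mathcal Z$ with $t\equiv1/2$. We obtain $\sum_{y\in\mathcal Z}\kappa(x,y)^2\le2\rho'$ for all $x\in\mathcal Z$.

Index $\mathcal Z$ in the order of selection, and put $M_{ij}=f_i(x_j)^n\kappa(x_i,x_j)$. The rows of $M$ belong to $a_Q^{-1/2}U|_{\mathcal Z}$, so $\operatorname{rank}M\le D$. The upper triangular part $T$ of $M$ has unit diagonal. With $\delta=\max_{j<i}|f_i(x_j)|^n<1/(4\rho)$, we have
$$\|T\|_F^2\le4\rho'D,\qquad\|T-M\|_F^2\le4\delta^2\rho'D.$$
Lemma 3 gives $4\delta\rho'\ge1$, which is false for $\rho'$ close to $\rho$.

For polynomials, take $W=\Pi_{n\ell}$. Lemma 1 gives $\rho\le2^d$ and $\dim U\le(2n)^dh_{\mathcal X}(\ell)$. ∎

### C.2 Proof of Lemma 2

We use (F3) to take an approximate root of a function vanishing to high order, in the manner of Demailly (1992).

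By rescaling, assume $\sigma=1$. Expanding $e^{nx^\top y}$ in monomials shows that the RKHS of $k^n$ consists of the functions $\varphi(y)=e^{-n\|y\|_2^2/2}F(y)$, where $F$ is entire with real Taylor coefficients and
$$\|\varphi\|^2=(n/\pi)^d\int_{\mathbb C^d}|F|^2e^{-n\|z\|_2^2}<\infty.$$
Moreover, $|F(z)|^2\le\|\varphi\|^2e^{n\|z\|_2^2}$ on $\mathbb C^d$.

Let $\gamma<1$ and $r=r_\gamma(\mathcal X,k)$. By (F2), there is a set $\mathcal Y$ of at most $2r$ points such that
$$\|g\|_{\mathcal X}^2\le2\gamma\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H\text{ vanishing on }\mathcal Y.\tag{9}$$
Put $q=2d(n+R)$ and $b=2\binom{q-1+d}{d}$. In the RKHS of $k^n$, the functions whose derivatives of order less than $q$ vanish on $\mathcal Y$ form a closed subspace of codimension at most $br$. We show that every $\varphi$ in its unit ball satisfies $\|\varphi\|_{\mathcal X}\le\gamma^R$. Its orthogonal complement is then the subspace required by Definition 1.

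Fix $x\in\mathcal X$ with $\varphi(x)\ne0$. By translation invariance, assume $x=0$. The function $\psi=(2d/q)\log|F|$ is plurisubharmonic, and
$$\psi(z)\le(dn/q)\|z\|_2^2\le\|z\|_2^2/2.$$
Let $G$ be given by (F3). Near each $y\in\mathcal Y$ we have $e^{-\psi(z)}\ge c\|z-y\|_2^{-2d}$, which is not locally integrable in $\mathbb C^d$. Hence $G$ vanishes on $\mathcal Y$. The upper bound on $\psi$ also gives
$$\int|G|^2e^{-\|z\|_2^2}\le A_d\,|\varphi(0)|^{-2d/q}.$$

The function $g(y)=e^{-\|y\|_2^2/2}\operatorname{Re}G(y)$ on $\mathbb R^d$ is obtained by taking the real parts of the Taylor coefficients of $G$. It therefore lies in $\mathcal H$, with $\|g\|_{\mathcal H}^2\le A_d|\varphi(0)|^{-2d/q}$. It vanishes on $\mathcal Y$ and has $g(0)=1$. By (9),
$$|\varphi(0)|\le(2A_d\gamma)^{n+R}.$$
This is at most $\gamma^R$ when $\gamma$ is small in terms of $d,n,R$. ∎

### C.3 A counting lemma

**Lemma 5.** There are $B,\delta,\gamma_0>0$, depending only on $d$, with the following property. Let $k$ be Gaussian with any bandwidth, and let $0<\gamma\le\gamma_0$. Suppose that $\mathcal Y=\{x_1,\dots,x_m\}$ and $f_1,\dots,f_m\in\mathcal H$ satisfy
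$$f_i(x_i)=\|f_i\|_{\mathcal Y}=1,\qquad|f_i(x_j)|\le\delta\quad(j<i),\qquad\|f_i\|_{\mathcal H}\le1/\gamma.$$
Then $m<B\,r_\gamma(\mathcal Y,k)$.

*Proof.* Take $b$ and $\gamma_1$ from Lemma 2 with $n=2$ and $R=9$. Set $B=4b$ and $\delta=1/(8B)$. We choose $\gamma_0\le\min\{\gamma_1,1/2\}$ small in terms of $B$.

Suppose that the conclusion fails. Lemma 4 gives $\mathcal Z\subset\mathcal Y$ with $|\mathcal Z|=Br$, where $r=r_\gamma(\mathcal Z,k)$, and
$$|\mathcal Z'|\le B\,r_\gamma(\mathcal Z',k)\qquad\text{for all nonempty }\mathcal Z'\subset\mathcal Z.\tag{10}$$
Let $K$ be the kernel matrix of $\mathcal Z$. For $t\in[0,\infty)^{\mathcal Z}$, define
$$\omega_j=\gamma^{-2}e^{t_j},\qquad K_t=\operatorname{Diag}(\omega)^{1/2}K\operatorname{Diag}(\omega)^{1/2},\qquad J(t)=\log\det(\mathbb I+K_t).$$

**Two bounds on $J$.** Scan $\mathcal Z$ in order of decreasing $t_j$. Keep a point $x$ when $k_x$ is at distance greater than $\gamma$ from the span of the vectors already kept. The kept set $\mathcal I$ has $\det K_{\mathcal I\mathcal I}\ge\gamma^{2|\mathcal I|}$. By (10), each initial segment $\mathcal Z'$ of the scan contains at least $|\mathcal Z'|/B$ kept points. Summation by parts gives
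$$J(t)\ge\log\det(K_t)_{\mathcal I\mathcal I}\ge\sum_{j\in\mathcal I}t_j\ge\frac1B\sum_jt_j.\tag{11}$$

Next, write $K=L+E$ with $L,E\succeq0$, $\operatorname{rank}L\le r$ and $E_{jj}\le\gamma^2$. Since $\operatorname{Tr}L\le Br$, concavity of $\log\det$ gives
$$J(0)\le\log\det(\mathbb I+\gamma^{-2}L)+\gamma^{-2}\operatorname{Tr}E\le r\log(1+B\gamma^{-2})+Br\le3r\log(1/\gamma),\tag{12}$$
provided $\gamma_0$ is small enough.

**Balancing with bounded weights.** By (11), the function $J(t)-\sum_jt_j/(2B)$ attains its minimum over $t\ge0$. Fix a minimizer, and let $P=K_t(\mathbb I+K_t)^{-1}$ be the corresponding projector kernel matrix. Since $\partial J/\partial t_i=P_{ii}$, optimality gives $P_{ii}\ge1/(2B)$. As $P^2\preceq P$, it follows that
$$\sum_j(P_{ij}/P_{ii})^2\le1/P_{ii}\le2B.\tag{13}$$
Comparing the minimizer with $t=0$ and using (11) and (12), we find $\sum_jt_j\le6|\mathcal Z|\log(1/\gamma)$. So at least half of the points have $t_j\le12\log(1/\gamma)$, that is, $\omega_j\le\gamma^{-14}$. Let $\mathcal Z_1$ consist of exactly $|\mathcal Z|/2=2br$ of them, in their original order.

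**A matrix of nearly low rank.** For $i,j\in\mathcal Z_1$, put $M_{ij}=f_i(x_j)P_{ij}/P_{ii}$ and
$$g_i=\sum_{l\in\mathcal Z}[(\mathbb I+K_t)^{-1}]_{li}\,\omega_l^{1/2}k_{x_l}.$$
Then $P_{ij}=\omega_j^{1/2}g_i(x_j)$, so that
$$M_{ij}=P_{ii}^{-1}\omega_j^{1/2}\,\langle f_i\otimes g_i,\ k_{x_j}\otimes k_{x_j}\rangle.$$
The Gram matrix of the $g_i$ is a principal submatrix of $K_t(\mathbb I+K_t)^{-2}\preceq\mathbb I$. By the Schur product theorem, the Gram matrix of the $f_i\otimes g_i$ is at most $\operatorname{Diag}(\|f_i\|_{\mathcal H}^2)\preceq\gamma^{-2}\mathbb I$. Therefore
$$\sum_i\langle f_i\otimes g_i,\xi\rangle^2\le\gamma^{-2}\|\xi\|^2\qquad\text{for all }\xi\in\mathcal H\otimes\mathcal H.\tag{14}$$

The map $x\mapsto k_x\otimes k_x$ is a feature map of $k^2$. By Lemma 2, its values on $\mathcal Z$ lie within $\gamma^9$ of a subspace of dimension at most $br$. Replacing them by their projections in the formula for $M$ gives a matrix $M'$ of rank at most $br$. Applying (14) to each column yields
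$$\|M-M'\|_F^2\le|\mathcal Z_1|\,(2B)^2\,\gamma^{-14}\gamma^{-2}\gamma^{18}=4B^2\gamma^2|\mathcal Z_1|.$$

**Contradiction.** The upper triangular part $T$ of $M$ has unit diagonal. By (13), $\|T\|_F^2\le2B|\mathcal Z_1|$ and $\|T-M\|_F^2\le2B\delta^2|\mathcal Z_1|$. Lemma 3, applied to $T$ and $M'$, gives
$$\tfrac12\le2B\delta+(2B)^{3/2}\gamma=\tfrac14+(2B)^{3/2}\gamma.$$
This is false if $\gamma_0$ is small enough. ∎

### C.4 Proof of Theorem 3

Stability and the lower bound were noted in Sections 4 and 2.1. For the upper bound, choose $n$ with $\Lambda^{-n}\le\delta$. Take $b'$ and $\gamma_1'$ from Lemma 2 for this $n$ and $R=n$. Put $\gamma_2=\min\{\gamma_0,\gamma_1'\}$ and $\gamma'=\min\{\gamma,\gamma_2\}$.

The function $f_i^n$ has norm at most $\|f_i\|_{\mathcal H}^n\le(\gamma')^{-n}$ in the RKHS of $k^n$. By (8), Lemma 5 applies to these functions, with the kernel $k^n$ and the accuracy $(\gamma')^n$. Together with Lemma 2, it gives
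$$|\mathcal C|<B\,r_{(\gamma')^n}(\mathcal X,k^n)\le Bb'\,r_{\gamma'}(\mathcal X,k).$$
This proves the theorem when $\gamma\le\gamma_2$.

It remains to show that $r_{\gamma_2}(\mathcal X,k)\le c\,r_{1/2}(\mathcal X,k)$, with $c$ depending only on $d$ and $\gamma_2$. Let $\mathcal Z$ be a maximal $\sigma\gamma_2$-separated subset of $\mathcal X$. Since $\|k_x-k_z\|_{\mathcal H}\le\|x-z\|_2/\sigma$, we have $r_{\gamma_2}(\mathcal X,k)\le|\mathcal Z|$.

By separation and Gaussian decay, the row sums of $K_{\mathcal Z\mathcal Z}$ are at most some $c'=c'(d,\gamma_2)$. So is its operator norm. Let $S$ be a subspace within distance $1/2$ of all $k_z$, and let $\pi_S$ be its orthogonal projector. Then
$$\tfrac34|\mathcal Z|\le\sum_{z\in\mathcal Z}\|\pi_Sk_z\|_{\mathcal H}^2\le c'\dim S,$$
which gives the claim. ∎

## Appendix D. Proofs of the results of Section 5

### D.1 Reduction to finite sets and two lemmas

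In Theorem 4, the functions $|f|^p$ with $f\in\Pi_\ell$ and $\|f\|_{\mathcal X}=1$ are equicontinuous on $\mathcal X$, and their integrals are bounded away from zero. We may therefore replace $\mu$ by a measure with finite support in $\mathcal X$, at the cost of an arbitrarily small relative error. Likewise, in Theorem 5 we may replace $\mathcal X$ by a finite subset satisfying (1) on $\Pi_\ell$ with $\Lambda$ arbitrarily close to $1$; this preserves $h_{\mathcal X}(\ell)$. The constants below leave room for these errors.

From now on $\mathcal X$ is finite and $\mu$ is positive at each point. The space $W$ and the functions $a_Q,\tilde w,\kappa$ are as in Section 3.1.

**Lemma 6 (Change of density).** Let $U_i$ be finitely many spaces of functions on $\mathcal X$ such that $\sum_i\dim U_i|_{\mathcal Z}\le\rho\dim W|_{\mathcal Z}$ for all $\mathcal Z$. Let $\theta_i,\beta_i\in\mathbb R$ and $\rho'>\rho$. There are $Q\succ0$ and positive weights $\nu$ such that $\sum_x\nu_x\tilde w(x)\tilde w(x)^\top\preceq\rho'\mathbb I$ and, for each $i$,
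$$\|g\|_{\mathcal X}\le\|g\|_{L^2(\nu)}\qquad\text{for all }g\in\tilde U_i:=(\mu/\nu)^{\theta_i}a_Q^{\beta_i}U_i.$$

*Proof.* Fix $\rho''\in(\rho,\rho')$, and let $Q(t)$ be given by Proposition 1 with parameter $\rho''$. For $t\in\mathcal P_\rho$, set $Q=Q(t)$ and $\nu_x=t_x+(\rho'-\rho'')/|\mathcal X|$. The matrix inequality then holds for every $t$.

Let $\tau^{(i)}(t)$ be the diagonal of the orthogonal projector of $\mathbb R^{\mathcal X}$ onto $\nu^{1/2}\tilde U_i$. It is continuous in $t$, and its sum over $\mathcal Z$ is at most $\dim U_i|_{\mathcal Z}$. Hence $t\mapsto\sum_i\tau^{(i)}(t)$ maps $\mathcal P_\rho$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\tau^{(i)}\le t\le\nu$. For $g\in\tilde U_i$, we conclude that
$$\nu_xg(x)^2\le\tau^{(i)}_x\|g\|_{L^2(\nu)}^2\le\nu_x\|g\|_{L^2(\nu)}^2.\qquad∎$$

**Lemma 7 (Subsampling).** Suppose that $\sum_x\nu_xv(x)v(x)^\top=\mathbb I_D$, that $\sum_x\nu_x\tilde w(x)\tilde w(x)^\top\preceq\rho'\mathbb I$, and that $\dim W\le D<m$. There are weights $\nu'\ge0$, supported on at most $m$ points, such that $G=\sum_x\nu'_xv(x)v(x)^\top$ satisfies
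$$\big(1-\sqrt{D/m}\big)^2\,\mathbb I\preceq G\preceq12\,\mathbb I,\qquad\text{and}\qquad\sum_x\nu'_x\tilde w(x)\tilde w(x)^\top\preceq12\rho'\,\mathbb I.$$

*Proof.* If $m\ge|\mathcal X|$, take $\nu'=\nu$. Otherwise, let $z(x)=(v(x),\tilde w(x)/\sqrt{\rho'})$. The matrix $\sum_x\nu_xz(x)z(x)^\top$ has norm at most $2$ and rank at most $2D$. Apply (F4) to the vectors $\sqrt{\nu_x}v(x)$ and to the vectors $\sqrt{\nu_x}z(x)$, the latter whitened on their span. The upper bounds follow from $2(1+\sqrt2)^2<12$. ∎

### D.2 Proof of Theorem 4(a)

Take $s$ as in (7), $W=\Pi_s$ and $\rho=(4d/\varepsilon)^d$. Apply Lemma 6 to obtain the space $\tilde U=(\mu/\nu)^{1/p}a_Q^{-1/2}\Pi_{\ell+s}$. Let $v(x)\in\mathbb R^D$ be the vector of values of an orthonormal basis of $\tilde U$ in $L^2(\nu)$. Then $\|v(x)\|_2\le1$ and $D\le(1+\varepsilon/2)h$.

Apply Lemma 7 with $m=\lceil(1+\varepsilon)h\rceil$. Since $D/m\le1-\varepsilon/4$, we have $G\succeq\alpha\mathbb I$ with $\alpha=\varepsilon^2/64$.

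For $f\in\Pi_\ell$, put $F=(\mu/\nu)^{1/p}f$, so that $\|F\|_{L^p(\nu)}=\|f\|_{L^p(\mu)}$. Since $F\kappa(x,\cdot)\in\tilde U$, we have two reproduction formulas:
$$F(x)=\sum_yv(x)^\top v(y)\,\kappa(x,y)F(y)\,\nu_y=\sum_yv(x)^\top G^{-1}v(y)\,\kappa(x,y)F(y)\,\nu'_y.$$
The Cauchy–Schwarz inequality bounds the absolute integrals of their kernels.

- For the first kernel, the integral in $y$ against $\nu$ is at most $\sqrt{\rho'}$, and the integral in $x$ against $\nu'$ is at most $12\sqrt{\rho'}$.
- For the second kernel, the integral in $y$ against $\nu'$ is at most $\sqrt{12\rho'/\alpha}$, and the integral in $x$ against $\nu$ is at most $\sqrt{\rho'}/\alpha$.

Schur's test gives
$$\|F\|_{L^p(\nu')}\le12\sqrt{\rho'}\,\|F\|_{L^p(\nu)},\qquad\|F\|_{L^p(\nu)}\le\alpha^{-1}\sqrt{12\rho'}\,\|F\|_{L^p(\nu')}.$$
The product of the two constants is less than $2661\,\rho'/\varepsilon^2$. Take $\rho'$ close to $\rho$, and let the weights $\lambda$ be a suitable multiple of $\nu'\mu/\nu$. ∎

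### D.3 Proof of Theorem 4(b)

Let $W=\Pi_\ell$, $n=\lceil2/p\rceil$ and $n'=\lceil np/2\rceil+1$. By Lemma 1, we may apply Lemma 6 with $\rho=(n+1)^d+(n')^d$ and $\rho'=\rho+1$ to obtain
$$\tilde U_1=(\mu/\nu)^{1/p}a_Q^{-n/2}\Pi_{(n+1)\ell},\qquad\tilde U_2=a_Q^{-n'/2}\Pi_{n'\ell}.$$
The function $\kappa(x,\cdot)^{n'}$ lies in $\tilde U_2$ and equals $1$ at $x$. Hence
$$S(x):=\sum_z\nu_z|\kappa(x,z)|^{np+2}\ge\sum_z\nu_z\kappa(x,z)^{2n'}\ge1.$$

**Local maxima.** For $f\in\Pi_\ell$, put $F=(\mu/\nu)^{1/p}f$, $g_z=F\kappa(z,\cdot)^n\in\tilde U_1$ and $b_z=\|g_z\|_{\mathcal X}$.

If $p\le2$, then $b_z^2\le\sum_x\nu_xg_z(x)^2\le b_z^{2-p}\sum_x\nu_x|g_z(x)|^p$, and $|\kappa|^{np}\le\kappa^2$. If $p>2$, we apply Hölder's inequality to $b_z^2\le\sum_x\nu_x\kappa(z,x)^2F(x)^2$. In both cases,
$$b_z^p\le c\sum_x\nu_x\kappa(z,x)^2|F(x)|^p,\qquad c=1\vee(\rho')^{p/2-1}.$$
Summing over $z$ gives $\sum_z\nu_zb_z^p\le c\rho'\int|f|^pd\mu$.

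**Approximation in a fixed space.** Let $\eta=\varepsilon/(4c\rho'^2)$. Choose a univariate polynomial $\chi$, of degree $q$ say, that approximates $|t|^p$ within $\eta$ on $[-1,1]$. Omitting the terms with $b_z=0$, define
$$\Phi(x)=\frac1{S(x)}\sum_z\nu_z\kappa(z,x)^2b_z^p\,\chi\Big(\frac{g_z(x)}{b_z}\Big),\qquad E(x)=\frac1{S(x)}\sum_z\nu_z\kappa(z,x)^2b_z^p.$$
By the definition of $S$,
$$|F(x)|^p=\frac1{S(x)}\sum_z\nu_z\kappa(z,x)^2|g_z(x)|^p.$$
It follows that $\big||F|^p-\Phi\big|\le\eta E$ pointwise. Moreover, $\int E\,d\nu\le c\rho'^2\int|f|^pd\mu$.

Both $\Phi$ and $E$ belong to the space
$$\sum_{i=0}^qS^{-1}(\mu/\nu)^{i/p}a_Q^{-(in+2)/2}\,\Pi_{(i+in+2)\ell}.$$
This space does not depend on $f$. By Lemma 1, its dimension is at most $A(d,p,\varepsilon)h$. Carathéodory's theorem for cones gives weights $\nu'\ge0$, on at most that many points, with the same integrals as $\nu$ on this space. Therefore
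$$\Big|\int|F|^pd\nu'-\int|F|^pd\nu\Big|\le2\eta\int E\,d\nu\le\frac\varepsilon2\int|f|^pd\mu.$$
The weights $\lambda=\nu'\mu/\nu$ have the required property. ∎

### D.4 Proof of Theorem 5

Take $s$ as in (7), $W=\Pi_s$ and $\rho=(4d/\varepsilon)^d$. Apply Lemma 6 to obtain $\tilde U=a_Q^{1/2}\Pi_{\ell-s}$, where the exponent of $a_Q$ is now positive. By Lemma 1,
$$D=\dim\tilde U\ge\Big(1-\frac s{\ell+1}\Big)^dh_{\mathcal X}(\ell)\ge(1-\varepsilon/3)\,h_{\mathcal X}(\ell).$$
Also $\dim W\le D$, because $s\le\ell-s$.

Let $v(x)$ be the vector of values of an orthonormal basis of $\tilde U$ in $L^2(\nu)$, and apply Lemma 7 with $m=4D$. Then $G\succeq\mathbb I/4$, so $v'(x)=G^{-1/2}v(x)$ has norm at most $2$. The vectors $\sqrt{\nu'_x}\,v'(x)$ with $\nu'_x>0$ are the columns of a matrix $B$, which has at most $4D$ columns and satisfies $BB^\top=\mathbb I$.

Apply (F5) with $\theta=1-\varepsilon/3$. It selects at least $\lfloor(1-\varepsilon)h_{\mathcal X}(\ell)\rfloor$ points $x_j$, whose columns form a matrix $B_0$ of full column rank. Its pseudo-inverse satisfies $\|B_0^+\|_2\le6/\varepsilon$. Define
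$$q_j(x)=[B_0^+v'(x)]_j\,\sqrt{\nu'_{x_j}}\ \kappa(x_j,x).$$
The first factor belongs to $a_Q^{1/2}\Pi_{\ell-s}$ and the last to $a_Q^{-1/2}\Pi_s$. So $q_j$ is the restriction of a polynomial in $\Pi_\ell$. Since $B_0^+v'(x_i)=e_i/\sqrt{\nu'_{x_i}}$, we have $q_j(x_i)=\delta_{ij}$. Finally, the Cauchy–Schwarz inequality gives
$$\sum_j|q_j(x)|\le\frac{12}\varepsilon\sqrt{12\rho'}<\frac{41.6}\varepsilon\sqrt{\rho'}.$$
Taking $\rho'$ close to $\rho$ completes the proof. ∎
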